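# A Near-Optimal Policy Improvement Bound for Off-Policy Trust Region Optimization With Several Behavior Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Off-policy trust region methods bound the performance of a new policy from below by a surrogate objective minus a penalty. The known penalties for this surrogate are of first order in the distance to the behavior policies, however many of these policies are available. We prove a bound for arbitrary real weightings of $K$ behavior policies. It contains the off-policy TRPO bound of Meng *et al.* and the generalized bound of Queeney *et al.* as special cases. Its penalty is an explicit function of a $K\times K$ matrix of $\chi^2$-divergences, and the best weights solve a linear system. For policies on a line, the penalty is a product of $K$ distances instead of their average. For all sufficiently small divergence matrices and all weights, we show that the penalty is within a factor $2\sqrt{3K+1}$ of the worst-case error.**

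***Index Terms*—Monotonic improvement, off-policy data, replay weights, trust region.**

## I. Introduction

Policy optimization can be made stable by maximizing a lower bound on performance at each update. Conservative policy iteration [1] and trust region policy optimization (TRPO) [2] build such bounds from the states visited by the current policy, so they need fresh data at every step.

Several works extend these guarantees to off-policy data [3]–[5]. In particular, Meng *et al.* [5] evaluate the surrogate objective on the states of an arbitrary behavior policy. Their main theorem bounds its error by the size of the update times the total variation (TV) distance from the behavior policy to the new policy.

A replay buffer usually holds data from many policies. The closest earlier result for this setting is due to Queeney *et al.* [6], [7], who use expected TV distances and average the single-policy bounds with probability weights. Wang and Yang [8] average in the same way, with the advantage functions of the past policies. For one behavior policy and a finite horizon $T$, Li *et al.* [9] reduce the horizon factor from $T^2$ to $T^{3/2}$ under a per-state Kullback–Leibler (KL) constraint. In all these bounds, the mismatch of state distributions is charged to first order. Tang *et al.* [10] reach higher orders with different surrogates, which multiply importance ratios along trajectories.

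We keep the one-step surrogates of [5] and determine how far their errors can cancel one another. Our contributions are as follows.

1) We prove a performance bound for any real weighting of $K$ behavior policies (Theorem 1). It implies the bounds of [5] and [6].
2) We evaluate the penalty. It is of order $K$ in the policy distances for collinear policies, for Gaussian policies with collinear means, and for the iterates of smooth update rules (Corollaries 1–3).
3) We prove nearly matching worst-case errors for all weights and all shapes of the divergence matrix (Theorem 2). Up to a constant factor and a rescaling of the matrix, no other use of the behavior policies' visitation frequencies does better (Theorem 3).

We draw on several existing ideas. The $\chi^2$-divergence matrix and its behavior under independent products appear in [11]. Our penalty involves the Drury–Arveson kernel, and Lemma 2 uses a factorization familiar from Pick interpolation [12]. Cancellation by signed weights is the idea of Richardson extrapolation. Our worst-case process is in the spirit of the martingales with deterministic modulus in [13].

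## II. Notation and Background

Consider a Markov decision process (MDP) with bounded rewards and discount factor $\gamma\in(0,1)$. Policies are stationary. In infinite spaces, maxima are read as suprema, and in continuous spaces, sums are read as integrals. A policy $\pi$ has expected discounted return $\eta(\pi)$, advantage function $A_\pi$, and visitation frequency $\rho_\pi(s)=\sum_{t\ge0}\gamma^tP(s_t=s\mid\pi)$.

Throughout, $\pi$ is the current policy and $\tilde\pi$ is the new policy. With $\bar A(s)=\sum_a\tilde\pi(a|s)A_\pi(s,a)$, the performance difference identity [1] is

$$\eta(\tilde\pi)=\eta(\pi)+\sum_s\rho_{\tilde\pi}(s)\bar A(s).\tag{1}$$

Write $D^{\max}_{\rm TV}$ and $D^{\max}_{\rm KL}$ for the largest divergences over states, and put

$$\epsilon=\max_{s,a}|A_\pi(s,a)|,\qquad\alpha_\pi=D^{\max}_{\rm TV}(\pi,\tilde\pi),\qquad\bar\epsilon=\max_s|\bar A(s)|.$$

Since $A_\pi(s,\cdot)$ has mean zero under $\pi$, we have $\bar\epsilon\le2\epsilon\alpha_\pi$.

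For matrices, $\preceq$ is the semidefinite order, $\circ$ is the entrywise product, and $J$ is the all-ones matrix. We often use the Schur product theorem [14]: if $U\preceq V$ and $W\succeq0$, then $U\circ W\preceq V\circ W$.

### A. Off-Policy TRPO

For a behavior policy $\mu$, let

$$L_{\pi,\mu}(\tilde\pi)=\eta(\pi)+\sum_s\rho_\mu(s)\bar A(s).$$

With $\alpha_\mu=D^{\max}_{\rm TV}(\mu,\tilde\pi)$, Meng *et al.* [5, Theorem 1] prove

$$\eta(\tilde\pi)\ge L_{\pi,\mu}(\tilde\pi)-\frac{4\epsilon\gamma}{(1-\gamma)^2}\alpha_\pi\alpha_\mu.\tag{2}$$

### B. Several Behavior Policies

For behavior policies $\mu_1,\dots,\mu_K$ and weights $w\in\mathbb R^K$, define

$$L_{\pi,w}(\tilde\pi)=\eta(\pi)+\sum_{i=1}^Kw_i\sum_s\rho_{\mu_i}(s)\bar A(s).$$

Let $\overline D_{\rm TV}(\mu,\nu)$ be the mean TV distance between $\mu(\cdot|s)$ and $\nu(\cdot|s)$ for $s\sim(1-\gamma)\rho_\mu$. Achiam *et al.* [15, Lemma 3] show that

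$$\|\rho_\nu-\rho_\mu\|_1\le\frac{2\gamma}{(1-\gamma)^2}\overline D_{\rm TV}(\mu,\nu).\tag{3}$$

For a probability vector $w$, Queeney *et al.* [6, Theorem 1] prove the following strengthening of (2):

$$\eta(\tilde\pi)\ge L_{\pi,w}(\tilde\pi)-\frac{2\gamma\bar\epsilon}{(1-\gamma)^2}\sum_iw_i\overline D_{\rm TV}(\mu_i,\tilde\pi).\tag{4}$$

## III. Weighted Surrogate Objective Function

Bound (4) uses the distances of the behavior policies from $\tilde\pi$ but ignores their directions. We first give a bound that uses both. We then evaluate it and derive a monotonic update.

### A. Lower Bound on Policy Performance

*Definition 1:* Let $\nu_1,\dots,\nu_K$ be policies with $\nu_i(\cdot|s)\ll\tilde\pi(\cdot|s)$ for all $s$, and let

$$C_{ij}(s)=\sum_a\frac{\nu_i(a|s)\nu_j(a|s)}{\tilde\pi(a|s)}-1.$$

A matrix $C$ is a *divergence bound* for these policies at $\tilde\pi$ if $C(s)\preceq C$ for all $s$.

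The matrix $C(s)$ is the covariance matrix of the ratios $\nu_i/\tilde\pi$. Its diagonal entries are the usual $\chi^2$-divergences.

For $X\succeq0$ with all $X_{ii}<1$, define

$$\Phi(X,w)=\Bigg(1-2\sum_iw_i+\sum_{i,j}\frac{w_iw_j}{1-X_{ij}}\Bigg)^{1/2}.\tag{5}$$

The quadratic in parentheses is nonnegative by (12) below. Hence $\Phi^*(X)=\min_w\Phi(X,w)$ is attained, and the minimizers $w^*$ and the minimum are given by

$$\sum_j\frac{w_j^*}{1-X_{ij}}=1\quad(1\le i\le K),\qquad\Phi^*(X)^2=1-\sum_iw_i^*.\tag{6}$$

**Theorem 1:** Let $\pi,\tilde\pi,\mu_1,\dots,\mu_K$ be arbitrary policies. Choose any policies $\nu_1,\dots,\nu_K$ with a divergence bound $C$ at $\tilde\pi$ such that

$$X=\frac{\gamma^2}{1-\gamma^2}\,C$$

has all $X_{ii}<1$. Put $\kappa=1+\sum_{i=1}^K\frac{1+\sqrt{X_{ii}}}{1-\sqrt{X_{ii}}}$. Then, for every $w\in\mathbb R^K$,

$$|\eta(\tilde\pi)-L_{\pi,w}(\tilde\pi)|\le\frac{2\sqrt\kappa\,\bar\epsilon}{1-\gamma^2}\Phi(X,w)+\frac{2\gamma\bar\epsilon}{(1-\gamma)^2}\sum_i|w_i|\,\overline D_{\rm TV}(\mu_i,\nu_i).\tag{7}$$

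If all $(1+1/\gamma)X_{ii}<1$, the first term may be replaced by $\frac{\bar\epsilon}{1-\gamma}\Phi\big((1+1/\gamma)X,w\big)$.

Appendix A contains the proof.

Take $\nu_i=\tilde\pi$, $C=0$, and a probability vector $w$. Then $\Phi=0$, and we recover (4) and (2).

The main case is $\nu_i=\mu_i$, in which the TV term vanishes. If all $X_{ii}\le1/4$, then $\kappa\le3K+1$, so

$$\eta(\tilde\pi)\ge L_{\pi,w}(\tilde\pi)-\frac{4\sqrt{3K+1}\;\epsilon\,\alpha_\pi}{1-\gamma^2}\,\Phi(X,w).\tag{8}$$

Other choices of $\nu_i$ extend the corollaries below to policies that meet their hypotheses only approximately, at the cost of the TV term.

### B. Evaluation of the Penalty

**Corollary 1:** Let all $X_{ii}<1$.

(a) If $X_{ij}=x_ix_j$ for distinct real numbers $x_i$, then $\Phi^*(X)=\prod_i|x_i|$.

(b) If $X$ is diagonal with positive diagonal, then $\Phi^*(X)^{-2}=1+\sum_i(X_{ii}^{-1}-1)$.

Part (a) covers policies on a line, $\mu_i=\tilde\pi+t_i(\bar\pi-\tilde\pi)$ with distinct $t_i$, because then $C_{ij}(s)=t_it_j\,\chi^2(\bar\pi(\cdot|s)\|\tilde\pi(\cdot|s))$. Write $\chi_i^2=\max_s\chi^2(\mu_i(\cdot|s)\|\tilde\pi(\cdot|s))$. Provided each factor in the product below is at most $1/2$, bound (8) becomes

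$$\eta(\tilde\pi)\ge L_{\pi,w^*}(\tilde\pi)-\frac{4\sqrt{3K+1}\;\epsilon\,\alpha_\pi}{1-\gamma^2}\prod_{i=1}^K\sqrt{\frac{\gamma^2\chi_i^2}{1-\gamma^2}}.\tag{9}$$

Thus the single distance $\alpha_\mu$ in (2) is replaced by a product of $K$ distances. For Gaussian policies there is a similar formula in terms of KL divergences.

**Corollary 2:** Let $\tilde\pi(\cdot|s)=\mathcal N(m(s),\Sigma(s))$ and $\mu_i(\cdot|s)=\mathcal N(m(s)+t_iv(s),\Sigma(s))$, with distinct $t_i$. Suppose that $\delta_i=D_{\rm KL}^{\max}(\mu_i,\tilde\pi)\le\frac14\ln(1/\gamma)$ for all $i$. Then there are weights, depending only on $\gamma$ and the $t_i,\delta_i$, for which (8) holds with

$$\Phi(X,w)\le\prod_{i=1}^K\sqrt{\frac{\delta_i}{\ln(1/\gamma)}}.$$

The next result does not require the policies to lie on a line. Put $\mu_0=\tilde\pi$, and let $\Delta_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\mu_i$ be the $j$th difference of the policy sequence.

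**Corollary 3:** Suppose that $\mu_i\ll\tilde\pi$ for all $i$, and that for some $h,b>0$ and all $s$,

$$\sum_{j=1}^Kh^{-2j}\sum_a\frac{\Delta_j(a|s)^2}{\tilde\pi(a|s)}\le b.$$

Put $\lambda=\gamma^2b/(1-\gamma^2)$ and $\xi=Kh\sqrt{1+\lambda}$. If $\xi\le1/2$, then (8) holds for $w_i=(-1)^{i-1}\binom Ki$, with $\Phi(X,w)\le\frac2{\sqrt3}\,\xi^K$.

The three corollaries are proved in Appendix B.

For example, take a finite MDP and a smooth, positive parameterization $\pi_\theta$. Let $\theta_{k+1}=\theta_k+h\,g(\theta_k,\dots,\theta_{k-m})$, with $g$ smooth and the iterates in a fixed compact set. Consider any smooth function of $h$ and of a window of consecutive iterates. Shifting the window by one step changes it by $h$ times a smooth function of $h$ and of a longer window. By induction, $\Delta_j=O(h^j)$ after a bounded number of initial steps, so $b$ can be chosen independently of $h$. With $\pi=\mu_1$, the penalty in (8) is then $O(h^{K+1})$, whereas (2) and (4) give $O(h^2)$.

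### C. Monotonic Improvement

Fix $C$ and $w$, with all $X_{ii}<1$. Let $\Pi_C$ be the set of policies $\tilde\pi$ at which $C$ is a divergence bound for the $\mu_i$. This trust region is convex, because

$$y^\top C(s)y=\sum_a\frac{(\sum_iy_i\mu_i(a|s))^2}{\tilde\pi(a|s)}-\Big(\sum_iy_i\Big)^2$$

is convex in $\tilde\pi$ for every $y$. The function

$$G_\pi(\tilde\pi)=L_{\pi,w}(\tilde\pi)-\frac{4\sqrt\kappa\,\epsilon}{1-\gamma^2}\Phi(X,w)\,D^{\max}_{\rm TV}(\pi,\tilde\pi)$$

is concave, and $G_\pi(\pi)=\eta(\pi)$. By Theorem 1, $G_\pi\le\eta$ on $\Pi_C$. Therefore every $\tilde\pi\in\Pi_C\cup\{\pi\}$ with $G_\pi(\tilde\pi)\ge G_\pi(\pi)$ satisfies $\eta(\tilde\pi)\ge\eta(\pi)$. This is the minorization argument of [2] and [5], applied to the new penalty.

## IV. Optimality of the Bound

### A. Worst-Case Error of Every Weighting

Let $C\succeq0$ have rank $d\ge1$ and largest diagonal entry $\bar C$. We consider two conditions, each with an associated constant $\sigma$:

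(a) $d\bar C\le\dfrac{1-\gamma}{1+\gamma}$, with $\sigma=1$;

(b) $3\bar C\le\min\Big\{\dfrac{1-\gamma}{1+\gamma},\dfrac1d\Big\}$, with $\sigma=3$.

Either condition implies $\sigma X_{ii}<1/4$.

**Theorem 2:** Assume (a) or (b). Let $w\in\mathbb R^K$, $\epsilon_0>0$, and $\alpha\in(0,1/2]$. There exist an MDP with countably many states and $4d$ actions, and policies $\pi,\tilde\pi,\mu_1,\dots,\mu_K$, such that $\epsilon\le\epsilon_0$, $\alpha_\pi=\alpha$, the $\mu_i$ satisfy $C(s)=C$ at every state, and

$$\eta(\tilde\pi)=L_{\pi,w}(\tilde\pi)-\frac{2\epsilon_0\alpha}{1-\gamma^2}\,\Phi(X/\sigma,w).$$

If $w$ minimizes $\Phi(X/\sigma,\cdot)$, then in addition $L_{\pi,\mu_i}(\tilde\pi)=\eta(\pi)=0$ for all $i$.

Appendix C contains the proof.

Let $E(C,w)$ be the supremum of $|\eta(\tilde\pi)-L_{\pi,w}(\tilde\pi)|/(2\epsilon\alpha_\pi)$ over all MDPs and policies with $\epsilon\alpha_\pi>0$ for which $C$ is a divergence bound of the $\mu_i$. Under (a), Theorems 1 and 2 give

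$$\Phi(X,w)\le(1-\gamma^2)E(C,w)\le2\sqrt{3K+1}\,\Phi(X,w).\tag{10}$$

Under (b), with $\gamma\ge1/2$, they give an estimate whose constants do not depend on $K$:

$$\Phi(X/3,w)\le(1-\gamma^2)E(C,w)\le2\,\Phi(3X,w).\tag{11}$$

Here we used that $\Phi(tX,w)$ is nondecreasing in $t$, by (12).

### B. Nonlinear Surrogates

In the last statement of Theorem 2, negate the rewards. All $K$ surrogate values remain zero, while $\eta(\tilde\pi)$ changes sign. Hence every function of these values, linear or not, has worst-case error at least $2\epsilon_0\alpha\,\Phi^*(X/\sigma)/(1-\gamma^2)$.

A similar limit holds even when the entire visitation frequencies are known.

**Theorem 3:** Assume (a) or (b) with $\gamma^2$ in place of $\gamma$, and let $\epsilon_0>0$ and $\alpha\in(0,1/2]$. There are two MDPs with discount factor $\gamma$ that have the same states, actions, rewards, policies, $\eta(\pi)$, $A_\pi$, and $\rho_{\mu_1},\dots,\rho_{\mu_K}$. In both, $C$ is a divergence bound, $\epsilon\le\epsilon_0$, and $\alpha_\pi=\alpha$. However,

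$$\eta(\tilde\pi)-\eta(\pi)=\pm\frac{2\epsilon_0\alpha\gamma}{1-\gamma^4}\,\Phi^*\!\left(\frac{\gamma^2X}{\sigma(1+\gamma^2)}\right),$$

with opposite signs in the two MDPs.

This is also proved in Appendix C.

## V. Comparison With the State-of-the-Art Bounds

For $K=1$, bound (9) has the horizon exponent $3/2$, which is known in the finite-horizon setting [9]. The improvement in order begins at $K=2$.

No sharper analysis of the averaged surrogates in [5]–[7] can achieve this improvement. Suppose that $X_{ij}=x_ix_j$ with distinct $x_i>0$, so that the behavior policies lie on one side of $\tilde\pi$, and assume condition (a). For a probability vector $w$, (12) gives $\Phi(X,w)\ge\sum_iw_ix_i$. By (10),

$$(1-\gamma^2)E(C,w)\ge\min_ix_i,\qquad\text{whereas}\qquad(1-\gamma^2)E(C,w^*)\le2\sqrt{3K+1}\prod_ix_i.$$

As an illustration, take $\gamma=0.995$, the value used in [5]. Let $\tilde\pi$ be uniform on two actions, and let $\mu_i$ give the first action probability $0.5+0.003i$. Then $x_i\approx0.0598\,i$, and condition (a) holds for $K\le8$. Table I lists the penalties in units of $\bar\epsilon/(1-\gamma)$, which is the trivial bound on $|\eta(\tilde\pi)-\eta(\pi)|$.

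**TABLE I. Penalties in the example**

| | $K=1$ | $K=2$ | $K=4$ | $K=8$ |
|---|---|---|---|---|
| Penalties (2) and (4), at least | 1.19 | 1.19 | 1.19 | 1.19 |
| Worst-case error of any probability weights, given this $C$, at least | 0.029 | 0.029 | 0.029 | 0.029 |
| Theorem 1 with $w^*$, at most | 0.12 | 0.019 | 0.0012 | 0.000033 |

## VI. Conclusion

We have strengthened the off-policy improvement bound so that it accounts for cancellation between behavior policies. For small divergence matrices, the function $\Phi$ describes the worst-case error of every weighting, up to the factor in (10) or the rescaling in (11). The optimal weights depend only on the policies and on $\gamma$.

Like (2), our bounds concern exact expectations and use a divergence condition at every state. Signed weights can amplify sampling noise; in Corollary 3, $\sum_i|w_i|=2^K-1$. The worst-case constructions treat $\pi$ as separate from the behavior policies, as (2) does. Finite-sample guarantees and the factor of order $\sqrt K$ in (10) remain open.

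## Appendix A: Proof of Theorem 1

We first bound the second moments of the trajectory likelihood ratios. We then prove an inequality for the kernel in (5), and finally sum over time.

Add an index $0$ for $\nu_0=\tilde\pi$, and extend $C(s)$, $C$, and $X$ by a zero row and column. Write $X_{ij}=x_i\cdot x_j$ with $x_i\in\mathbb R^d$, $x_0=0$, and $|x_i|<1$. Set

$$M_{ij}=\frac1{1-X_{ij}},\qquad c=(1,-w_1,\dots,-w_K)^\top.$$

Then $M=\sum_{k\ge0}X^{\circ k}\succeq0$, where $X^{\circ0}=J$, and

$$\Phi(X,w)^2=c^\top Mc=\sum_{k\ge0}c^\top X^{\circ k}c.\tag{12}$$

Every term in this sum is nonnegative.

On $\mathbb R^{K+1}$, we use the semi-inner product $\langle y,z\rangle=y^\top Mz$ and its seminorm $\|\cdot\|$. For $u\in\mathbb R^d$, let $T(u)=\operatorname{diag}(x_0\cdot u,\dots,x_K\cdot u)$. Since $M=J+X\circ M$, every orthonormal basis $e_1,\dots,e_d$ satisfies

$$\|y\|^2=(\mathbf1^\top y)^2+\sum_{m=1}^d\|T(e_m)y\|^2.\tag{13}$$

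In particular, $\|T(u)y\|\le|u|\,\|y\|$.

*Lemma 1:* For every $n\ge0$,

$$\Big|\sum_{i=0}^Kc_i\,\mathbb E_{\nu_i}[\bar A(s_n)]\Big|\le\bar\epsilon\,\big(c^\top(J+C)^{\circ n}c\big)^{1/2}.$$

*Proof:* Let $\Lambda_n$ be the vector with entries $\prod_{t<n}\nu_i(a_t|s_t)/\tilde\pi(a_t|s_t)$. By a change of measure, the sum on the left equals $\mathbb E_{\tilde\pi}[(c^\top\Lambda_n)\bar A(s_n)]$. Conditioning on the history up to $s_n$ and using the Schur product theorem gives

$$\mathbb E_{\tilde\pi}[\Lambda_{n+1}\Lambda_{n+1}^\top]=\mathbb E_{\tilde\pi}\big[(\Lambda_n\Lambda_n^\top)\circ(J+C(s_n))\big]\preceq\mathbb E_{\tilde\pi}[\Lambda_n\Lambda_n^\top]\circ(J+C).$$

By induction, $\mathbb E_{\tilde\pi}[\Lambda_n\Lambda_n^\top]\preceq(J+C)^{\circ n}$. The Cauchy–Schwarz inequality gives the claim. ∎

*Lemma 2:* We have $M\circ M\preceq\kappa M$. Consequently, $M^{\circ(k+1)}\preceq\kappa^kM$ for all $k\ge0$.

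*Proof:* For $U\succeq0$, let $U^{[i]}$ be the matrix with $(j,l)$ entry $U_{ji}U_{li}/U_{ii}$, or the zero matrix if $U_{ii}=0$. By Cauchy–Schwarz, $0\preceq U^{[i]}\preceq U$. Also, $(U\circ V)^{[i]}=U^{[i]}\circ V^{[i]}$.

Put $\kappa_i=(1+|x_i|)/(1-|x_i|)$, so that $\kappa=\sum_{i=0}^K\kappa_i$. Since $\operatorname{diag}(M_{0i},\dots,M_{Ki})=\sum_{k\ge0}T(x_i)^k$, we have

$$y^\top(M^{[i]}\circ M)y=(1-|x_i|^2)\Big\|\sum_{k\ge0}T(x_i)^ky\Big\|^2\le\kappa_i\|y\|^2.\tag{14}$$

For $0\le i\le K+1$, define the symmetric matrix $W_i$ by

$$y^\top W_iy=\min\{\|y-z\|^2:\ z_j=0\text{ for all }j\ge i\}.$$

Then $W_0=M$, $W_{K+1}=0$, and $0\preceq W_i\preceq M$. Minimizing over one more coordinate gives $W_{i+1}=W_i-W_i^{[i]}$. Hence $M=\sum_{i=0}^KW_i^{[i]}$.

Fix $i$ and $y$, and let $z$ attain the minimum. Diagonal matrices preserve the constraint on $z$. So (13) gives

$$y^\top(X\circ W_i)y=\sum_m(T(e_m)y)^\top W_i\,T(e_m)y\le\sum_m\|T(e_m)(y-z)\|^2\le y^\top W_iy.$$

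Thus $U=(J-X)\circ W_i$ is positive semidefinite, and $W_i=M\circ U$. By the Schur product theorem and (14),

$$W_i^{[i]}\circ M=M^{[i]}\circ U^{[i]}\circ M\preceq M^{[i]}\circ W_i\preceq M^{[i]}\circ M\preceq\kappa_iM.$$

Summing over $i$ proves the first claim. The second follows by induction. ∎

*Proof of Theorem 1:* By (3), replacing each $\rho_{\mu_i}$ by $\rho_{\nu_i}$ changes $L_{\pi,w}(\tilde\pi)$ by at most the second term of (7). By (1) and Lemma 1, the remaining error is at most $\bar\epsilon\sum_n\sqrt{z_n}$, where

$$z_n=c^\top B^{\circ n}c,\qquad B=\gamma^2(J+C).$$

Put $\beta=1-\gamma^2$ and $p=\beta/(2\kappa)$. We have $1-B_{ij}=\beta/M_{ij}$ and $0<M_{ij}\le\max_lM_{ll}\le\kappa$. Since $B\succeq0$, it follows that $|B_{ij}|\le\max_lB_{ll}\le1-2p$. Both series in the following identity therefore converge absolutely:

$$\sum_{n\ge0}\frac{B_{ij}^n}{(1-p)^{n+1}}=\frac1{\beta/M_{ij}-p}=\frac1\beta\sum_{k\ge0}\frac{M_{ij}^{k+1}}{(2\kappa)^k}.$$

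Lemma 2 now gives $\sum_n(1-p)^{-n-1}z_n\le2\Phi(X,w)^2/\beta$. By Cauchy–Schwarz,

$$\Big(\sum_n\sqrt{z_n}\Big)^2\le\frac1p\cdot\frac{2\Phi(X,w)^2}\beta=\frac{4\kappa\,\Phi(X,w)^2}{\beta^2}.$$

This proves (7).

Under the hypothesis of the last assertion, $|\gamma(1+C_{ij})|<1$ for all $i,j$. Cauchy–Schwarz with weights $\gamma^n$ then gives

$$\Big(\sum_n\sqrt{z_n}\Big)^2\le\frac1{1-\gamma}\sum_{i,j}\frac{c_ic_j}{1-\gamma(1+C_{ij})}=\frac{\Phi((1+1/\gamma)X,w)^2}{(1-\gamma)^2}.\qquad∎$$

## Appendix B: Proofs of the Corollaries

*Proof of Corollary 1:* Let $\hat M$ be the block of $M$ with indices $1,\dots,K$. If $\hat M$ is invertible, then (6) gives

$$\Phi^*(X)^2=1-\mathbf1^\top\hat M^{-1}\mathbf1=\frac{\det(\hat M-J)}{\det\hat M}.$$

In part (a), $\hat M_{ij}=\sum_kx_i^kx_j^k$ is positive definite, because the Vandermonde matrix of the $x_i$ is invertible. Moreover, $\hat M-J=\operatorname{diag}(x)\hat M\operatorname{diag}(x)$. The ratio is therefore $\prod_ix_i^2$.

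In part (b), $\hat M-J$ is diagonal with entries $X_{ii}/(1-X_{ii})$. The determinant formula for a rank-one update gives the result. ∎

*Proof of Corollary 2:* The case $v\equiv0$ is trivial. Otherwise, rescale so that $q(s)=v(s)^\top\Sigma(s)^{-1}v(s)$ has supremum $1$. Then $\delta_i=t_i^2/2$ and $C_{ij}(s)=e^{t_it_jq(s)}-1$. Comparing power series term by term shows that $C_{ij}=e^{t_it_j}-1$ is a divergence bound.

Set $t_0=0$ and $\omega=2\ln(1/\gamma)$. Let $N$ be the integer part of an exponential random variable of rate $\omega$. Then $P(N=n)=(1-\gamma^2)\gamma^{2n}$ and $\mathbb E[N^k]\le k!/\omega^k$. Since

$$M_{ij}=\frac{1-\gamma^2}{1-\gamma^2e^{t_it_j}}=\sum_{k\ge0}\frac{\mathbb E[N^k]}{k!}(t_it_j)^k,$$

we obtain $M\preceq[(1-t_it_j/\omega)^{-1}]_{i,j=0}^K$. This implies $X_{ii}\le t_i^2/\omega\le1/4$ and $\Phi(X,w)\le\Phi(tt^\top/\omega,w)$. Choose the optimal weights for $tt^\top/\omega$ and apply Corollary 1(a). ∎

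*Proof of Corollary 3:* Newton's formula gives $\mu_i-\tilde\pi=\sum_{j=1}^K\binom ij\Delta_j$. By Cauchy–Schwarz,

$$y^\top C(s)y\le b\sum_{j=1}^Kh^{2j}\Big(\sum_iy_i\binom ij\Big)^2.$$

We may therefore take $X_{il}=\lambda\sum_{j=1}^Kh^{2j}\binom ij\binom lj$. Its diagonal satisfies

$$X_{ii}\le\frac{\lambda(Kh)^2}{1-(Kh)^2}\le\xi^2\le\frac14.$$

Here $c_i=(-1)^i\binom Ki$, so the term $k=0$ in (12) vanishes. For $k\ge1$,

$$c^\top X^{\circ k}c=\lambda^k\sum_{1\le j_1,\dots,j_k\le K}h^{2n}\Bigg(\sum_{i=0}^Kc_i\prod_{m=1}^k\binom i{j_m}\Bigg)^2,\qquad n=j_1+\dots+j_k.$$

By inclusion–exclusion, the inner sum counts, up to sign, the $k$-tuples of subsets of sizes $j_1,\dots,j_k$ that cover $\{1,\dots,K\}$. It is zero for $n<K$, and its absolute value is always at most $K^n$. Since $n$ has $\binom{n-1}{k-1}$ compositions into $k$ parts,

$$\Phi(X,w)^2\le\sum_{n\ge K}(Kh)^{2n}\lambda(1+\lambda)^{n-1}\le\frac43\,\xi^{2K}.\qquad∎$$

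## Appendix C: Proofs of Theorems 2 and 3

We use the notation of Appendix A with $X/\sigma$ in place of $X$. Thus $x_i\cdot x_j=X_{ij}/\sigma$ and $M_{ij}=(1-x_i\cdot x_j)^{-1}$. Put $\beta=1-\gamma^2$ and $R=\sqrt\beta/\gamma$, so that $C_{ij}=\sigma R^2\,x_i\cdot x_j$.

The states of the MDP will be vectors $s\in\mathbb R^{K+1}$ with $\|s\|\le1$. We first construct an action distribution that has the required covariance and keeps the state in this ball.

*Lemma 3:* Assume (a) or (b), and let $\|s\|\le1$. There is a random vector $u\in\mathbb R^d$ taking $2d$ values such that

$$\mathbb E[u]=0,\qquad\mathbb E[uu^\top]=\frac{R^2}\sigma I.$$

Each of these values satisfies $\gamma\|s+T(u)s\|\le1$ and $\sigma|x_i\cdot u|\le1$ for all $i$.

*Proof:* We first choose an orthonormal basis $e_1,\dots,e_d$ and positive numbers $q_m\ge\|T(e_m)s\|^2$ with $\sum_mq_m=\sigma$. Write $g_m=\langle s,T(e_m)s\rangle$. By (13), the quadratic form $u\mapsto\|T(u)s\|^2$ has trace at most $1$.

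Under (a), we use the fact that every real symmetric matrix is orthogonally similar to one with constant diagonal [14]. Choose such a basis for this form, and set $q_m=1/d$.

Under (b), choose the basis so that $g_m=0$ for $m\ge2$. Set $q_m=\|T(e_m)s\|^2+1/d$ for $m\ge2$, and $q_1=3-\sum_{m\ge2}q_m$. The trace bound gives $q_1\ge1+\|T(e_1)s\|^2$.

In both cases, the equation

$$q_m\tau^2+2g_m\tau=R^2\tag{15}$$

has one positive and one negative root. Draw $m$ with probability $q_m/\sigma$. Then draw $\tau$ from the mean-zero distribution on these two roots, and put $u=\tau e_m$.

Taking expectations in (15) gives $\mathbb E[\tau^2\mid m]=R^2/q_m$, which yields the stated moments. Also,

$$\|s+T(u)s\|^2\le1+2g_m\tau+q_m\tau^2=1+R^2=\gamma^{-2}.$$

It remains to bound $x_i\cdot u$. Since $|g_m|\le\sqrt{q_m}$, both roots satisfy $|\tau|\le(1+1/\gamma)/\sqrt{q_m}$. Equivalently,

$$\frac{\tau^2}{R^2}\le\frac{1+\gamma}{(1-\gamma)q_m}.$$

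If $g_m=0$, then in fact $\tau^2/R^2=1/q_m$. Hence $\tau^2/R^2$ is at most $d\frac{1+\gamma}{1-\gamma}$ under (a), and at most $\max\{\frac{1+\gamma}{1-\gamma},d\}$ under (b). In either case,

$$(\sigma\,x_i\cdot u)^2\le\sigma C_{ii}\,\tau^2/R^2\le1.\qquad∎$$

*Proof of Theorem 2:* The initial state is $s_0=c/\|c\|$, or $s_0=0$ if $\|c\|=0$. An action at $s$ is a pair $(u,\zeta)$, where $u$ is one of the $2d$ values from Lemma 3 and $\zeta\in\{-1,1\}$. The next state and the reward are

$$s'=\gamma(s+T(u)s),\qquad r=-\epsilon_0\,\zeta f(s),\qquad\text{where }f(s)=\mathbf1^\top s.$$

The state space is the countable set of vectors reachable from $s_0$. By Lemma 3 and (13), every state has $\|s\|\le1$ and $|f(s)|\le1$.

Under both $\pi$ and $\tilde\pi$, the vector $u$ has the law in Lemma 3 and is independent of $\zeta$. The probability of $\zeta=1$ is $1/2$ under $\pi$ and $1/2+\alpha$ under $\tilde\pi$. For $0\le i\le K$, define

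$$\mu_i(u,\zeta|s)=(1+\sigma\,x_i\cdot u)\,\tilde\pi(u,\zeta|s).$$

By Lemma 3, these are policies, and $C_{ij}(s)=\sigma R^2\,x_i\cdot x_j=C_{ij}$. Note that $\mu_0=\tilde\pi$.

The expected reward under $\pi$ is zero at every state. Hence $\eta(\pi)=0$ and $A_\pi=r$. It follows that $\epsilon\le\epsilon_0$ and $\bar A(s)=-2\epsilon_0\alpha f(s)$. Clearly $\alpha_\pi=\alpha$.

Under $\mu_i$, the mean of $u$ is $R^2x_i$. Therefore

$$\gamma\,\mathbb E_{\mu_i}[(Ms')_i\mid s]=\sum_jM_{ij}(\gamma^2+\beta\,x_i\cdot x_j)\,(s)_j=(Ms)_i-\beta f(s),$$

where $(s)_j$ is the $j$th coordinate of $s$. Since $|(Ms)_i|\le\sqrt{M_{ii}}$ on the state space, iterating this identity gives

$$\sum_{n\ge0}\gamma^n\,\mathbb E_{\mu_i}[f(s_n)]=\frac{(Ms_0)_i}\beta,\qquad0\le i\le K.\tag{16}$$

Multiply by $-2\epsilon_0\alpha c_i$ and sum over $i$. By (1),

$$\eta(\tilde\pi)-L_{\pi,w}(\tilde\pi)=-\frac{2\epsilon_0\alpha}\beta\,c^\top Ms_0=-\frac{2\epsilon_0\alpha}\beta\,\Phi(X/\sigma,w).$$

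If $w$ is optimal, then (6) gives $(Ms_0)_i=0$ for $i\ge1$ and $(Ms_0)_0=\Phi^*(X/\sigma)$. The last assertion follows from (16). ∎

*Proof of Theorem 3:* Carry out the preceding construction with $\gamma^2$ in place of $\gamma$ and with optimal weights. The matrix $X/\sigma$ is then replaced by

$$Y=\frac{\gamma^4C}{\sigma(1-\gamma^4)}=\frac{\gamma^2X}{\sigma(1+\gamma^2)}.$$

Now use the discount factor $\gamma$, and add two absorbing states $z_+$ and $z_-$. From an original state $s$, the process makes its original transition with probability $\gamma$. Otherwise, it enters $z_\pm$ with probability $(1\pm f(s))/2$ in the first MDP and $(1\mp f(s))/2$ in the second.

In both MDPs, the reward is zero at the original states and $\pm\epsilon_0\zeta$ at $z_\pm$. At $z_\pm$, all policies draw the first action coordinate uniformly and draw $\zeta$ as before. Then $\eta(\pi)=0$ and $A_\pi=r$ in both MDPs. Moreover, $\bar A(z_\pm)=\pm2\epsilon_0\alpha$, and $\bar A=0$ elsewhere.

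For each $\mu_i$, the visitation frequencies of the original states agree in the two MDPs. So does the sum $\rho_{\mu_i}(z_+)+\rho_{\mu_i}(z_-)$. Absorption occurs at time $n+1$ with probability $\gamma^n(1-\gamma)$, independently of the original process, and it contributes discounted mass $\gamma^{n+1}/(1-\gamma)$. By (16), applied to the original process with discount factor $\gamma^2$,

$$\rho_{\mu_i}(z_+)-\rho_{\mu_i}(z_-)=\pm\gamma\sum_{n\ge0}\gamma^{2n}\,\mathbb E_{\mu_i}[f(s_n)]=\pm\frac{\gamma\,(Ms_0)_i}{1-\gamma^4},$$

where the sign depends on the MDP.

For $i\ge1$, this difference is zero, so $\rho_{\mu_i}$ is the same in both MDPs. For $i=0$, it equals $\pm\gamma\,\Phi^*(Y)/(1-\gamma^4)$. Identity (1) completes the proof. ∎
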